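\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\sff}{\mathsf{f}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\sloppy

\title{Minimum Distance of Positive-Rate VN-Regular GLDPC Code Ensembles:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of a corrected form of the minimum distance theorem of Mulholland, Flanagan and Paolini. The theorem concerns Gallager-type generalized LDPC (GLDPC) code ensembles of length $N$, with variable node degree $q$ and any fixed mixture of local codes of minimum distance at least $2$. Assume that the design rate is positive. If $q>2$, or if no local code has a word of weight $2$, then the minimum distance exceeds $\alpha^*N$ with probability tending to one, where $\alpha^*$ is the first positive zero of the growth rate of the weight distribution. In every other case the minimum distance equals $2$ with probability bounded away from zero, so the original statement does need correction. All weights up to $\beta N$, for any $\beta<\alpha^*$, are handled by one application of dominated convergence. A separate argument reaches $\alpha^*$ itself.
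\end{abstract}

\section{Introduction}
Generalized LDPC (GLDPC) codes \cite{Tanner} are obtained from Gallager's low-density parity-check (LDPC) codes \cite{Gallager} by allowing a check node (CN) to impose any short linear code on its variable nodes (VNs), in place of a single parity-check (SPC) code. Their minimum distance is usually studied through the growth rate $G(\alpha)$ of the expected number of codewords of weight $\alpha N$, and through its first positive zero, the \emph{critical ratio} $\alpha^*$. Ensembles with one CN type were treated in this way in \cite{Boutros,Lentmaier,Barg}. For VN degree $q$ and a mixture of CN types, Mulholland, Flanagan and Paolini \cite[Theorem~1]{MFP} state that $\Pr(d_{\min}\le\alpha^*N)\to0$, and that $\alpha^*$ exists exactly when $q>2$ or $C<1$. Here $C$ is a normalized count of local codewords of weight $2$.

The difficulty lies at the two ends of the interval $(0,\alpha^*)$, where $G$ vanishes. The proof in \cite{MFP} takes the sign of $G$ from the lengthy analysis in \cite{Flanagan}, and ends with a bound $\exp[NG(\alpha)+o(N)]$ that is inconclusive at both ends. For related ensembles, low weights have been treated by additional arguments: a separate combinatorial count in \cite[Theorem~5]{Barg}, and an induction on the weight together with a study of the shape of $G$ in \cite{Yang}. Neither paper reaches the weight $\alpha^*N$.

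In this paper, we keep Gallager's first moment method but normalize the exponent by the weight $d$ instead of by $N$. The expected numbers of codewords are then dominated by one summable sequence, independent of $N$. Bounded, sublinear and linear weights are covered together, with no low-weight enumeration, no Stirling formula and no convexity analysis of $G$. This gives the distance $\beta N$ for every $\beta<\alpha^*$ (Section~\ref{sec:main}). Section~\ref{sec:end} is needed only to pass from $\beta$ to $\alpha^*$. The only outside results used there, beyond elementary probability, are the FKG and Hoeffding inequalities.

The theorem of \cite{MFP} is false as printed, and we change it in three ways. First, for $q=2$ the distance claim requires $C=0$, not $C<1$. Second, we assume a positive design rate. Third, the condition $C<1$ governs the sign of $G$ near zero (apart from the boundary case $C=1$), but is not necessary for $G$ to have a zero. Each change is justified by a counterexample. At positive design rate, the distance claim is proved for every ensemble for which it is true.

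\section{Preliminaries and Notation}
Logarithms are natural, $h$ is the binary entropy function, and $|x|$ is the Hamming weight of a vector $x$.

\subsection{The Ensemble}
We work with Ensemble~1 of \cite{MFP}. Fix $q\ge2$ and a finite set $I_c=\{1,\dots,n_c\}$ of CN types. Type $t$ has a binary linear local code $\code_t$ with length $s_t$, dimension $k_t\ge1$, minimum distance $r_t\ge2$ and weight enumerator $A^{(t)}(z)=\sum_jA^{(t)}_jz^j$. It receives a fixed rational fraction $\rho_t>0$ of the edges. The length $N$ tends to infinity through values for which all $n_t=N\rho_t/s_t$ are integers.

Let $\D\subseteq\mathbb{F}_2^N$ be the direct sum of $n_t$ copies of $\code_t$ for each $t$. We call these copies \emph{blocks}. The random code is
\[
\{x\in\D:\ \Pi_2x\in\D,\dots,\Pi_qx\in\D\},
\]
where $\Pi_2,\dots,\Pi_q$ are independent uniform permutations of the coordinates. Its minimum distance is $d_{\min}$. The design rate $R$ and the parameter $C$ are
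\[
R=1-q+q\sum_{t}\frac{\rho_tk_t}{s_t},\qquad C=2\sum_t\frac{\rho_tA_2^{(t)}}{s_t}.
\]
Thus $C=0$ if and only if $r_t\ge3$ for all $t$.

\subsection{The Growth Rate}
Put
\[
B(z)=\prod_tA^{(t)}(z)^{\rho_t/s_t},\qquad \sff(z)=\frac{zB'(z)}{B(z)}.
\]
The weight enumerator of $\D$ is $B(z)^N=\sum_db_dz^d$. For $z>0$, let $X$ be a random word of $\D$ with the tilted distribution
\[
P_z(x)=z^{|x|}/B(z)^N .
\]
The blocks of $X$ are independent, and $|X|$ has mean $N\sff(z)$ and variance $Nz\sff'(z)>0$. Hence $\sff$ is increasing and has a smooth inverse on its range, an interval $(0,\bar\alpha)\subseteq(0,1)$. Throughout, $\alpha$ and $z$ are linked by $\alpha=\sff(z)$. The growth rate is
\begin{equation}\label{eq:G}
G(\alpha)=q\log B(z)-q\alpha\log z-(q-1)h(\alpha),
\end{equation}
and $\alpha^*$ is its smallest positive zero, if there is one. These are the functions $\sff$ and $G$ of \cite{MFP}, where $\rho_t/s_t$ is written as $\gamma_t\int\!\rho$.

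\section{Minimum Distance Results}\label{sec:main}
The corrected form of \cite[Theorem~1]{MFP} is as follows.

\medskip
\begin{theorem}\label{thm:main}
Suppose that $R>0$.
\begin{itemize}
\item[(a)] If $q>2$ or $C<1$, then $\alpha^*$ exists, $\alpha^*<1/2$, and $G<0$ on $(0,\alpha^*)$. If $q=2$ and $C>1$, then $G(\alpha)>0$ for all small $\alpha>0$.
\item[(b)] If $q>2$ or $C=0$, then
\[
\Pr(d_{\min}\le\alpha^*N)\to0\quad\text{as }N\to\infty.
\]
\item[(c)] If $q=2$ and $C>0$, then $\liminf\Pr(d_{\min}=2)>0$. If in addition $C<1$, then for any sequence $w_N\to\infty$ the probability of a codeword with weight in $[w_N,\alpha^*N]$ tends to zero.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The sign of $G$.} Let $r=\min_tr_t$ and $c=r\sum_t\rho_tA^{(t)}_r/s_t$. As $z\to0$ we have $\alpha\sim cz^r$, $\log B(z)\sim\alpha/r$ and $h(\alpha)/\alpha=1-\log\alpha+o(1)$. Substitution in \eqref{eq:G} gives
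\begin{equation}\label{eq:small}
\frac{G(\alpha)}{\alpha}=\Big(q-1-\frac qr\Big)(\log\alpha-1)+\frac qr\log c+o(1).
\end{equation}
This tends to $-\infty$ unless $q=r=2$, in which case it tends to $\log C$. Under $P_1$ each bit is either zero or uniform, so $\sff(1)\le1/2$. Moreover,
\[
G(\sff(1))\ge q\log B(1)-(q-1)\log2=R\log2>0 .
\]
Part (a) follows by continuity.

\emph{The first moment.} The expected number of codewords of weight $d=\alpha N$ is $M(d)=b_d^q/\binom Nd^{q-1}$. Let $0<\alpha<\bar\alpha$ and let $Y$ be binomial with parameters $N$ and $\alpha$. Since $P_z(|X|=d)=b_dz^d/B(z)^N$ and $\Pr(Y=d)=\binom Nde^{-Nh(\alpha)}$,
\[
M(d)=\frac{P_z(|X|=d)^q}{\Pr(Y=d)^{q-1}}\;e^{NG(\alpha)} .
\]
By Chebyshev's inequality, $|Y-d|<2\sqrt d$ with probability at least $3/4$. This range contains at most $5\sqrt d$ integers, and $d$ is the mode of $Y$. So $\Pr(Y=d)\ge1/(7\sqrt d)$, and
\begin{equation}\label{eq:key}
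M(d)\le(7\sqrt d)^{q-1}\,P_z(|X|=d)^q\;e^{d\,G(\alpha)/\alpha}.
\end{equation}

\emph{Summation.} Let $q>2$ or $C<1$, and fix $\beta\in(0,\alpha^*)$. By \eqref{eq:small} and (a), there is $\delta>0$ with $G(\alpha)/\alpha\le-\delta$ on $(0,\beta]$. Therefore
\[
M(d)\le(7\sqrt d)^{q-1}e^{-\delta d}\qquad(1\le d\le\beta N).
\]
The right side is summable and does not depend on $N$. Hence $\sum_{w_N\le d\le\beta N}M(d)\to0$ whenever $w_N\to\infty$. If $q>2$ or $C=0$, then \eqref{eq:small} and \eqref{eq:key} also give $M(d)\to0$ for each fixed $d$, and by dominated convergence
\[
\Pr(d_{\min}\le\beta N)\le\sum_{1\le d\le\beta N}M(d)\to0 .
\]
Theorem~\ref{thm:end} below excludes the weights in $[\beta N,\alpha^*N]$ for a suitable $\beta$. This proves (b) and the second claim of (c).

\emph{Words of weight two.} Let $q=2$ and $r_t=2$ for some $t$. Choose one word of weight $2$ in each of the $n_t$ blocks of type $t$. Let $Z$ count the chosen words that $\Pi_2$ maps to chosen words. Each word so counted is a codeword. The supports are disjoint, so with $\lambda=2(\rho_t/s_t)^2$,
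\[
\E Z=\frac{n_t^2}{\binom N2}\to\lambda,\quad
\E[Z(Z-1)]=\frac{n_t^2(n_t-1)^2}{\binom N2\binom{N-2}2}\to\lambda^2 .
\]
As $\D$ has no word of weight $1$, the Cauchy--Schwarz inequality gives $\Pr(d_{\min}=2)\ge(\E Z)^2/\E[Z^2]\to\lambda/(1+\lambda)$.
\end{proof}

\medskip
The expansion \eqref{eq:small} is known \cite[Corollary~4.4]{Flanagan}, and the substitution that yields it is that of \cite[Appendix~I]{Paolini}. Bounds like \eqref{eq:key}, without the factor $P_z(|X|=d)^q$, occur in \cite{MFP} and \cite[Theorem~3.6]{Yang}. The saving comes from observing that the prefactor depends on $d$ alone, so that \eqref{eq:small} already controls every low weight. The obstruction in (c) parallels the one found for unstructured ensembles in \cite[Theorem~2]{MFP}.

\medskip
\begin{example}
Take $q=2$, with one tenth of the edges on $(3,2)$ SPC codes and the rest on $(7,4)$ Hamming codes. Then $R>0$ and $C=1/5$. So $\alpha^*$ exists, but by (c) the probability $\Pr(d_{\min}\le\alpha^*N)$ does not tend to zero.
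\end{example}

\medskip
\begin{example}
The existence criterion of \cite{MFP} fails in both directions. For $q=3$ and $(2,1)$ repetition codes, $R=-1/2$ and $G=-h/2$ has no zero in $(0,1)$.

For the other direction, note that $z=\sff^{-1}(\alpha)$ minimizes the right side of \eqref{eq:G} over $z>0$. Inserting $z=y^{1-1/q}$ instead, where $y=\alpha/(1-\alpha)$, gives
\begin{equation}\label{eq:upper}
G(\alpha)\le q\log B(y^{1-1/q})-(q-1)\log(1+y).
\end{equation}
Take $q=2$, with half of the edges on $(3,2)$ SPC codes and half on $(15,7)$ BCH codes of minimum distance $5$. Then $C=1$ and $R=2/15$. The right side of \eqref{eq:upper} is $-y^2+O(y^{5/2})$, while $G(\sff(1))>0$, so $\alpha^*$ exists. A slightly larger SPC fraction gives $C>1$ and leaves that side negative at some small $y$. Then $G$ is positive near the origin and still has a zero.
\end{example}

\section{Minimum Distance Results\\ at the Critical Ratio}\label{sec:end}
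In this section we assume only that $\alpha^*$ exists, that $\alpha^*<1/2$, and that $G<0$ on $(0,\alpha^*)$. Then $G'(\alpha^*)\ge0$, where by \eqref{eq:G}
\begin{equation}\label{eq:deriv}
G'(\alpha)=(q-1)\log\frac{\alpha}{1-\alpha}-q\log z .
\end{equation}
At a simple zero, the factor $P_z(|X|=d)^q$ in \eqref{eq:key} is enough. The following lemma is needed only at a multiple zero. Write $z^*=\sff^{-1}(\alpha^*)$ and $m_i(z)=P_z(X_i=1)$. The function $m_i$ depends only on the type of the block containing $i$ and on the position of $i$ in that block. The average of $m_i(z)$ over $i$ is $\sff(z)$.

We use the FKG inequality \cite{FKG}: if a positive probability distribution $\mu$ on the subsets of a finite set satisfies $\mu(S)\mu(S')\le\mu(S\cup S')\mu(S\cap S')$, then any two nondecreasing functions have nonnegative covariance. The proof combines the Fortuin--Kasteleyn expansion \cite{FK} with the covariance argument of \cite{Esary} for an inequality of Moore and Shannon \cite{Moore}.

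\medskip
\begin{lemma}\label{lem:uneven}
If $G'(\alpha^*)=0$, then $m_i(z^*)>\alpha^*$ for some $i$.
\end{lemma}

\begin{proof}
Otherwise $m_i(z^*)=\alpha^*$ for all $i$. Fix $i$, and put
\[
\xi(z)=\frac{m_i(z)}{z(1-m_i(z))},\qquad\theta=\frac1{q-1}\le1 .
\]
By \eqref{eq:deriv} and $\alpha^*<1/2$, we have $z^*<1$ and $\xi(z^*)=(z^*)^\theta$.

Write $z=1/(1+u)$ with $u>0$, and let $S$ range over the sets of coordinates that avoid $i$. Expanding one factor $1+u$ for each zero of $x$ outside $i$ gives, for $b\in\{0,1\}$,
\[
\sum_{x\in\D:\,x_i=b}z^{|x|-b}=z^{N-1}\sum_Su^{|S|}\,|\D_S^b| ,
\]
where $\D^b_S$ consists of the words of $\D$ that vanish on $S$ and have $x_i=b$. The set $\D_S^1$ is either empty or a coset of $\D^0_S$. Let $\chi(S)$ be the indicator that it is empty. Then $1-\xi$ is the mean of $\chi$ under the distribution $\mu(S)\propto u^{|S|}|\D_S^0|$. Since $0<\xi(z^*)<1$, the function $\chi$ is not constant, so $0<\xi<1$ for every $u>0$.

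The FKG condition holds because $\D^0_S\cap\D^0_{S'}=\D^0_{S\cup S'}$ and $\D^0_S+\D^0_{S'}\subseteq\D^0_{S\cap S'}$. Both $\chi(S)$ and $|S|-\chi(S)$ are nondecreasing in $S$. Hence
\[
u\frac{\mathrm d}{\mathrm du}(1-\xi)=\mathrm{Cov}(\chi,|S|)\ge\mathrm{Var}(\chi)=\xi(1-\xi).
\]
Equivalently, $(1/\xi-1)/u$ is nondecreasing in $u$. By concavity, $((1+u)^\theta-1)/u$ is nonincreasing. The two agree when $z=z^*$, so $\xi(z)\le z^\theta$ for $z<z^*$.

Thus $m_i(z)\le z^{1+\theta}/(1+z^{1+\theta})$ for all $i$ and all $z<z^*$. The average $\alpha=\sff(z)$ obeys the same bound, so \eqref{eq:deriv} gives $G'\le0$ on $(0,\alpha^*)$. This is impossible, since $G$ is negative there and $G(\alpha^*)=0$.
\end{proof}

\medskip
We can now exclude the remaining weights. We use Hoeffding's inequality \cite{Hoeffding}: a binomial or hypergeometric variable with at most $N$ trials deviates from its mean by $\varepsilon N$ or more with probability at most $2e^{-2\varepsilon^2N}$.

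\medskip
\begin{theorem}\label{thm:end}
Suppose that $\alpha^*<1/2$ and $G<0$ on $(0,\alpha^*)$. Then for some $\beta\in(0,\alpha^*)$, the probability of a codeword with weight in $[\beta N,\alpha^*N]$ tends to zero.
\end{theorem}

\begin{proof}
All estimates below are uniform over $d=\alpha N$ with $\alpha\in[\beta,\alpha^*]$.

\emph{Case 1: $G'(\alpha^*)>0$.} Take $\beta=\alpha^*/2$. There is $\delta>0$ with $G(\alpha)\le-\delta(\alpha^*-\alpha)$ on $[\beta,\alpha^*]$. Since $z$ stays in a compact subset of $(0,\infty)$, a block of type $1$ takes each of the weights $0$ and $r_1$ with probability at least some fixed $p>0$. The characteristic function $\varphi$ of its weight therefore satisfies $|\varphi(\omega)|^2\le1-2p^2(1-\cos r_1\omega)$. By Fourier inversion,
\[
P_z(|X|=d)\le\int_{-\pi}^{\pi}e^{-n_1p^2(1-\cos r_1\omega)}\frac{\mathrm d\omega}{2\pi}=O(N^{-1/2}).
\]
So \eqref{eq:key} gives $M(d)=O(N^{-1/2})\,e^{-\delta(\alpha^*N-d)}$. The sum over $d$ is $O(N^{-1/2})$.

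\emph{Case 2: $G'(\alpha^*)=0$.} We use the standard device of discarding atypical permutations before taking the first moment. By Lemma~\ref{lem:uneven} and continuity, there are $i$, $\eta>0$ and $\beta\in(0,\alpha^*)$ with $m_i(z)\ge\alpha+2\eta$ for $\alpha\in[\beta,\alpha^*]$. Let $U$ consist of the copies of coordinate $i$, one in each block of its type, and write $|U|=\nu N$. The overlap $T=|U\cap\Pi_2(U)|$ is hypergeometric with mean $\nu^2N$. Hence the event
\[
\mathcal E=\{T\le(1+2\eta^2)\nu^2N\}
\]
has probability tending to one.

Fix $d$, and call a word \emph{heavy} if its fraction of ones on $U$ is at least $\alpha+\eta$. The bits of $X$ on $U$ are independent, so $P_z(X\text{ is not heavy})\le e^{-\Omega(N)}$.

Let $x,x'$ be heavy words of weight $d$, with fractions $a,a'$ of ones on $U$. Given $\Pi_2x=x'$, the permutation matches ones to ones and zeros to zeros uniformly. Then $T$ is a sum of two hypergeometric variables, and its mean divided by $\nu^2N$ is
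\begin{align*}
\frac{aa'}{\alpha}+\frac{(1-a)(1-a')}{1-\alpha}&=1+\frac{(a-\alpha)(a'-\alpha)}{\alpha(1-\alpha)}\\
&\ge1+4\eta^2 .
\end{align*}
Thus $\Pr(\mathcal E\mid\Pi_2x=x')\le e^{-\Omega(N)}$ for heavy $x,x'$.

Finally, let $x,x'$ be any words of weight $d$ in $\D$. The probability that $x$ is a codeword and $\Pi_2x=x'$ equals $M(d)/b_d^2$. By \eqref{eq:key}, $q\ge2$ and $G(\alpha)\le0$, this is at most $(7\sqrt N)^{q-1}P_z(x)P_z(x')$. Since $\mathcal E$ depends only on $\Pi_2$, the probability that $\mathcal E$ holds and some codeword has weight $d$ is at most
\[
(7\sqrt N)^{q-1}\sum_{x,x'}P_z(x)P_z(x')\Pr(\mathcal E\mid\Pi_2x=x').
\]
The pairs of heavy words contribute $e^{-\Omega(N)}$, and so do the remaining pairs. Summing over at most $N$ values of $d$ finishes the proof.
\end{proof}

\medskip
If there is one CN type and its automorphism group is transitive, as for SPC, Hamming and BCH codes, then all $m_i$ are equal and Case~2 does not arise. The last example shows that Theorem~\ref{thm:main}(b) can fail when $R=0$.

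\medskip
\begin{example}
Take $q=4$ and $(4,3)$ SPC codes, so that $R=0$ and $G(1/2)=0$. By \eqref{eq:upper},
\[
G(\alpha)\le\log\frac{1+6y^{3/2}+y^3}{1+3y+3y^2+y^3}<0\qquad(y\ne1),
\]
so $\alpha^*=1/2$. There are $N$ parity checks, in four groups that each sum to the all-one vector $\mathbf 1$. The code therefore has dimension at least $3$. It contains $\mathbf 1$ and some $x\notin\{\mathbf 0,\mathbf 1\}$, and one of $x$ and $x+\mathbf 1$ has weight at most $N/2$. Hence $\Pr(d_{\min}\le\alpha^*N)=1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Tanner}
R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~5, pp.~533--547, 1981.

\bibitem{Gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA: MIT Press, 1963.

\bibitem{Boutros}
J.~Boutros, O.~Pothier, and G.~Z\'emor, ``Generalized low density (Tanner) codes,'' in \emph{Proc. IEEE Int. Conf. Commun.}, 1999, pp.~441--445.

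\bibitem{Lentmaier}
M.~Lentmaier and K.~Zigangirov, ``On generalized low-density parity-check codes based on Hamming component codes,'' \emph{IEEE Commun. Lett.}, vol.~3, no.~8, pp.~248--250, 1999.

\bibitem{Barg}
A.~Barg, A.~Mazumdar, and G.~Z\'emor, ``Weight distribution and decoding of codes on hypergraphs,'' arXiv:0808.3453, 2008.

\bibitem{MFP}
I.~P. Mulholland, M.~F. Flanagan, and E.~Paolini, ``Minimum distance distribution of irregular generalized LDPC code ensembles,'' arXiv:1302.0522, 2013.

\bibitem{Flanagan}
M.~F. Flanagan, E.~Paolini, M.~Chiani, and M.~P.~C. Fossorier, ``On the growth rate of the weight distribution of irregular doubly-generalized LDPC codes,'' arXiv:0903.1588, 2009.

\bibitem{Yang}
S.~Yang, T.~Honold, Y.~Chen, Z.~Zhang, and P.~Qiu, ``Weight distributions of regular low-density parity-check codes over finite fields,'' arXiv:1010.2030, 2010.

\bibitem{Paolini}
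E.~Paolini, M.~F. Flanagan, M.~Chiani, and M.~P.~C. Fossorier, ``Spectral shape of check-hybrid GLDPC codes,'' arXiv:1005.4834, 2010.

\bibitem{FKG}
C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Commun. Math. Phys.}, vol.~22, pp.~89--103, 1971.

\bibitem{FK}
C.~M. Fortuin and P.~W. Kasteleyn, ``On the random-cluster model. I,'' \emph{Physica}, vol.~57, pp.~536--564, 1972.

\bibitem{Esary}
J.~D. Esary and F.~Proschan, ``Coherent structures of non-identical components,'' \emph{Technometrics}, vol.~5, pp.~191--209, 1963.

\bibitem{Moore}
E.~F. Moore and C.~E. Shannon, ``Reliable circuits using less reliable relays,'' \emph{J. Franklin Inst.}, vol.~262, pp.~191--208, 1956.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

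\end{thebibliography}

\end{document}
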